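\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Disclosing a Diffusion with Stored Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender privately samples a one-dimensional diffusion with Lipschitz coefficients at Poisson dates. Each sample is timestamped evidence that he can disclose at any later date. His flow payoff is the price, the market's expectation of the current state. If the drift is concave, there is an equilibrium in which the price always equals the highest index among the pieces he holds. Disclosure is myopic, is independent of discounting, and never lowers the price. With a finite horizon, this is the unique price process among Markov equilibria, in which prices depend only on the date and the newest piece disclosed. Concavity is also necessary for a myopic Markov equilibrium to exist at every arrival rate and initial state. For driftless Brownian motion with volatility $\sigma$ and arrival rate $\mu$, silence lowers the price at a speed that rises from zero toward $\sigma\sqrt{2\mu}$.
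\end{abstract}

\section{Introduction}

Firms, funds, and laboratories accumulate dated evidence about quantities that keep moving. An appraisal or a test result shows where the quantity stood on a particular day, and it can be kept in a drawer and produced months later. Its owner therefore manages a growing inventory of evidence. His audience must read each disclosure knowing that newer evidence may be concealed.

Two recent papers solve parts of this problem and reach different conclusions. In \citet{KSS}, a manager receives a stream of evidence about a random walk but must disclose each piece at once or never. He trades off current against future prices, and he sometimes discloses news that lowers the price. In \citet{KZ}, the sender may wait, but he obtains only one piece of evidence and the state is binary. When that piece is timestamped, the equilibrium is myopic and independent of the discount rate. Kolb and Zhou point out the obstacle to allowing more pieces: the receiver must track the sender's hidden inventory.

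We solve the problem with a continuous state, an unlimited stream of evidence, and unrestricted delay. The state follows a one-dimensional diffusion, and the sender obtains timestamped observations of it at Poisson dates. He can disclose any of them, in any order, at any time. His flow payoff is the price, which is the receiver's expectation of the current state.

The solution is an index rule. The index of a piece of evidence is the most pessimistic expectation of the current state that the receiver can form from that piece, when later evidence can take the sender out of the silent pool but never put him back. Suppose the drift of the state is concave, as it is for martingales and under linear mean reversion. Then it is an equilibrium for the sender to show, at each date, the piece with the highest index, and for the price to equal that index (Theorem \ref{thm:eq}). This strategy maximizes the price at all dates simultaneously, along every realization of evidence. With a finite horizon, every Markov equilibrium has these prices (Theorem \ref{thm:unique}). In particular, when evidence can be stored, disclosure never lowers the price.

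The difficulty is that disclosure is irreversible. A sender who shows a newer piece gives up the right to be judged on an older one, and he might later want that right back. Our key result is that he never does: once a newer piece has caught up with an older one, it stays ahead. This is not a general fact about dated evidence. If the drift is not concave, then for some initial state and all small arrival rates, no Markov equilibrium is myopic (Theorem \ref{thm:converse}). The property also fails for some martingale random walks in discrete time, although it holds for Gaussian ones.

The index rule has further implications. Delayed disclosures have no immediate price impact. For a Brownian state, a good observation is disclosed at once, an intermediate one is stored, and a bad one is suppressed forever. Finally, the equilibrium price at any date is as accurate as that of the best price schedule to which the receiver could commit for that date.

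Section \ref{sec:model} sets out the model. Sections \ref{sec:concave} and \ref{sec:nonconcave} treat concave and nonconcave drift. Section \ref{sec:discussion} covers welfare, random walks, and the limits of the results. All proofs are in the Appendix.

\subsection*{Related literature}

We build on the model of \citet{Dye} and \citet{JK}, in which the receiver does not know whether the sender has evidence. The Minimum Principle, which says that the equilibrium price after silence is the lowest one consistent with Bayes' rule, is due to \citet{ADK}. \citet{GKS} extend it in a model with two signals, two periods, and a fixed state. \citet{AP} study selective disclosure of many signals about a fixed state.

The closest papers are \citet{KZ} and \citet{KSS}. From the first we take the timestamp technology and the insight that single crossing of belief paths makes disclosure myopic. There, disclosure ends the game, so the path after disclosure is exogenous. Here, each disclosure starts a new game, and both paths being compared are equilibrium objects. From the second we take the stream of exact observations, to which we add storage. \citet{GO} study Poisson observations of a diffusion when undisclosed evidence is not retained. \citet{AA} obtain price-reducing disclosures from disclosure costs.

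At a fixed date, our prices have the form identified for static evidence games by \citet{HKP}, \citet{Rap}, and \citet{Jiang}. Our welfare result is a counterpart of the theorems of \citet{GR} and \citet{HKP} that commitment has no value. What is new is that the static solutions for different dates fit together into one irreversible strategy, and that the dynamic game selects them.

The index is a ratio optimized over stopping rules, as in \citet{Gittins}, and its running maximum parallels the prevailing charge of \citet{Weber}. The proofs use Sturm's principle that diffusion creates no sign changes \citep{Karlin,Ang}, the coupling of \citet{Hobson}, and comparison with traveling waves in the manner of \citet{KPP}.

\section{Model}\label{sec:model}

A sender (he) faces a receiver (she) at dates $t\in[0,T)$, where $0<T\le\infty$. The state takes values in an open interval $I\subseteq\mathbb R$ and follows
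\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0,
\]
where $B$ is a Brownian motion and $x_0$ is commonly known. Throughout, $b$ and $\sigma$ are Lipschitz, $\sigma>0$ on $I$, and the process never leaves $I$ from any starting point in $I$. Examples with affine, and hence concave, drift include Brownian motion, geometric Brownian motion, and the Ornstein--Uhlenbeck process. Write $m(a,x)=\E_x[X_a]$.

At the jump times $\tau_1<\tau_2<\cdots$ of an independent Poisson process with rate $\mu>0$, the sender privately obtains the \emph{piece} of evidence $e_i=(\tau_i,X_{\tau_i})$. He has no other information about the state. We treat $e_0=(0,x_0)$ as a piece disclosed at date $0$. At any date he may disclose any pieces that he holds, which reveals their values and timestamps. He cannot prove that he holds nothing else.

A strategy specifies, after each private history, an increasing and right-continuous family of disclosed sets, adapted to the evidence and a private randomization device. The \emph{record} $L_t$ is the newest piece, by timestamp, among those disclosed by $t$.

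The receiver sees what is disclosed and when. The \emph{price} $\pi_t$ is her expectation of $X_t$, and the sender maximizes
\[
\E\left[\int_0^T w(t)\pi_t\,dt\right],
\]
where $w$ is continuous and strictly positive on $[0,\infty)$. The leading case is $w(t)=e^{-rt}$. If $T=\infty$, we assume $\int_s^\infty w(t)\E_x|X_{t-s}|\,dt<\infty$ for all $(s,x)$.

Equilibrium means perfect Bayesian equilibrium. The sender's continuation strategy is optimal after every private history. After every public history, on or off path, the receiver holds a belief about his evidence that is consistent with what he has disclosed. She derives her belief about the state from it, and from then on she uses Bayes' rule wherever it applies.

An equilibrium is \emph{Markov} if the price after every public history is $\Pi_t(L_t)$, for a Borel function $\Pi$ that is right-continuous in $t$. Thus the receiver ignores superseded evidence, and she does not reward or punish delay as such. In the timestamp model of \citet{KZ}, every equilibrium has this property. The sender's strategy is not restricted and may depend on his entire inventory. A Markov equilibrium is \emph{myopic} if, almost surely on path, the sender never withholds a piece whose disclosure would raise the current price.

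\paragraph{The index.} For a piece $e=(s,x)$, let $\PP_e$ be the law of the state and the evidence after $s$, given $X_s=x$. A \emph{stopping rule} $\varsigma$ is a stopping time of the evidence process whose value is either an arrival date after $s$ or $\infty$. The \emph{index} of $e$ at date $t\ge s$ is
\begin{equation}\label{eq:index}
J_t(e)=\inf_{\varsigma}\ \E_e[X_t\mid \varsigma>t].
\end{equation}
The event $\{\varsigma>t\}$ is a candidate pool of silent senders. It contains the sender with no new evidence, and whenever it contains a sender, it also contains the one who lacks his newest piece. The index depends on neither $w$ nor $T$.

\section{Concave drift}\label{sec:concave}

\subsection{Equilibrium characterization}

We first identify the pool that attains the index. Let $N_t(e)$ be the event that every piece $e'$ obtained in $(s,t]$ has $J_t(e')<J_t(e)$. The following result holds for any drift.

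\begin{proposition}[Minimum Principle]\label{prop:min}
The index $J_t(s,x)$ is a continuous function of $(t-s,x)$. It is strictly increasing in $x$ and equals $x$ when $t=s$. Moreover,
\[
J_t(e)=\E_e[X_t\mid N_t(e)].
\]
\end{proposition}

So the index is the correct price for $e$ if the senders who stay silent after $e$ are those who have nothing better at date $t$. This would settle a game with a single disclosure date. In the dynamic game, however, a sender who left the pool yesterday cannot rejoin it today. The events $N_t(e)$ must therefore shrink as $t$ grows.

For intuition, take an older and a newer piece with the same index today. Behind each stands a pool with the same mean, but the older pool has had longer to spread out. Dispersion lowers future prices after silence, because senders in high states tend to obtain good evidence and leave. A concave drift reinforces this effect, since dispersion then also lowers expected growth. The index of the older piece should therefore fall behind.

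The pools are endogenous and cannot be computed explicitly, so the proof takes a different route. It represents each level set of the index as the zero set of a solution to one nonlinear diffusion equation. It then counts the sign changes of the difference between two such solutions.

\begin{proposition}[Single crossing]\label{prop:sc}
Suppose $b$ is concave. Let $e=(s,x)$ and $e'=(s',y)$, where $s<s'\le t<t'$. If $J_t(e')\ge J_t(e)$, then $J_{t'}(e')\ge J_{t'}(e)$.
\end{proposition}

Among a set of pieces, the \emph{leader} at $t$ is the one with the highest date-$t$ index, with ties resolved in favor of the newest. The \emph{index strategy} is to disclose, at each date, the leader among the current record and all newer pieces held, and nothing else.

\begin{theorem}[Index equilibrium]\label{thm:eq}
Suppose $b$ is concave. For every $T\le\infty$, $w$, $\mu$, and $x_0$, the index strategy and the prices $\Pi=J$ form a myopic Markov equilibrium. On path,
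\begin{equation}\label{eq:price}
\pi_t=\max\{J_t(e_i): e_i\text{ is obtained by date }t\},
\end{equation}
where $e_0$ is included. After every history and for every realization of future evidence, no deviation gives the sender a higher price at any date.
\end{theorem}

Uniqueness does not require a truth-leaning refinement. If the sender discloses a piece at the moment it arrives, he cannot be hiding anything newer, so the game restarts. In a Markov equilibrium, Bayes' rule therefore governs the price of every piece, including pieces that are never disclosed on path.

Two forces then pin these prices down. The Minimum Principle keeps the price of a piece from falling below its index, as long as newer pieces are priced at theirs. The price cannot exceed the index either, since the index strategy would then earn more than the expected state, which is all that any equilibrium pays. A pricing error can thus be sustained only by errors on newer pieces, and a finite horizon rules this out.

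\begin{theorem}[Uniqueness]\label{thm:unique}
Suppose $b$ is concave and $T<\infty$. In every Markov equilibrium, $\Pi=J$, and the record is almost surely the one generated by the index strategy. If $T=\infty$, the same holds for every Markov equilibrium with $\Pi\ge J$.
\end{theorem}

\subsection{Equilibrium properties}

The first property separates stored evidence from the evidence in \citet{KSS}. A sender who may disclose later has no reason to accept a lower price now.

\begin{cor}\label{cor:jumps}
On the path of the index equilibrium, the price never jumps down. It jumps up only when a piece is disclosed on arrival, and it is continuous at every delayed disclosure.
\end{cor}

For a Brownian state, the whole equilibrium is described by one function of age.

\begin{proposition}\label{prop:bm}
Let $X_t=x_0+\sigma B_t$ with $\sigma$ constant, and let $v^*=\sigma\sqrt{2\mu}$. Then $J_t(s,x)=x-c(t-s)$, where $c$ is strictly increasing and convex, $c(0)=c'(0)=0$, and
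\[
\lim_{a\to\infty}c(a)/a=v^*.
\]
In the index equilibrium, suppose a piece arrives when the record has age $a>0$. Let $g$ be the value of the record minus the value of the new piece.
\begin{enumerate}
\item[(i)] If $g\le c(a)$, the piece is disclosed immediately.
\item[(ii)] If $c(a)<g<v^*a$, it is stored. Unless another piece has become the record by then, it is disclosed at the first age $h\in(0,\infty)$ with $c(a+h)-c(h)=g$.
\item[(iii)] If $g>v^*a$, it is never disclosed.
\end{enumerate}
\end{proposition}

In case (ii), the sender eventually volunteers an old observation that is worse than the last one he reported. The price does not move at that moment. He gains because he moves to a flatter part of $c$, so that further silence costs him less.

\section{Nonconcave drift}\label{sec:nonconcave}

Where the drift is convex, dispersion raises expected growth. An old record leaves the receiver uncertain about the state, and this uncertainty is now valuable to the sender. A fresh piece slightly above the current price raises the price today but removes the uncertainty, and so lowers prices soon afterward. When evidence is rare, the adverse inference from silence is too weak to offset this effect.

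\begin{theorem}[Concavity is necessary]\label{thm:converse}
Fix $b$, $\sigma$, $T\le\infty$, and $w$. A myopic Markov equilibrium exists for every $x_0\in I$ and every $\mu>0$ if and only if $b$ is concave. Specifically, if $b$ is not concave, there are $x_0\in I$ and $\bar\mu>0$ such that no Markov equilibrium is myopic when $\mu<\bar\mu$.
\end{theorem}

The volatility function plays no role in this criterion.

\section{Discussion}\label{sec:discussion}

\subsection{Welfare}

The sender's ex ante payoff is $\int_0^Tw(t)m(t,x_0)\,dt$ in every equilibrium, so we focus on the receiver. Let her loss at date $t$ be the squared pricing error. Imagine that she cared only about that date and could commit to a \emph{price schedule}, a measurable map from finite sets of pieces to prices. The sender would present the subset of his date-$t$ evidence that earns the highest price.

\begin{proposition}\label{prop:welfare}
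Suppose $b$ is concave. Fix $t$ and any price schedule, and let $Y$ be the price that the sender obtains under it. Then the price \eqref{eq:price} satisfies
\[
\E(X_t-Y)^2\ \ge\ \E(X_t-\pi_t)^2+\E(\pi_t-Y)^2.
\]
\end{proposition}

Pricing each set at the index of its newest piece gives $Y=\pi_t$. A single equilibrium therefore attains the commitment benchmark of every date. The benchmark does not cover mechanisms that link prices across dates or condition on when evidence was presented.

\subsection{Random walks}

Consider the discrete-time environment of \citet{KSS}, with storage allowed. The dates are $0,1,\dots,T<\infty$, and the state has i.i.d.\ increments with mean zero. In each period after $0$, the sender obtains a piece with probability $q\in(0,1)$ and then decides what to disclose. He maximizes the expectation of a positively weighted sum of prices.

A density $f$ is a \emph{P\'olya frequency function of order three} if $\det[f(x_i-y_j)]\ge0$ for all increasing sequences $(x_i)$ and $(y_j)$ of equal length at most three. The normal, logistic, and Laplace densities qualify \citep{Karlin}.

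\begin{proposition}\label{prop:rw}
If the increments have such a density, then single crossing and the conclusions of Theorems \ref{thm:eq} and \ref{thm:unique} hold in this model. For some $q$ and some smooth, positive density with mean zero, single crossing fails.
\end{proposition}

The counterexample has rare large losses. Silence first has little effect, then quickly convinces the receiver that one loss has occurred, and then has little effect again.

\subsection{Modeling assumptions}

Because the index strategy is optimal path by path, it remains an equilibrium if the sender's payoff is any nondecreasing function of the price path. It also remains one if he privately observes the state at all times. Our uniqueness proof, in contrast, uses risk neutrality.

We do not characterize non-Markov equilibria, in which the receiver may punish delay. For $T=\infty$, we have not ruled out Markov equilibria with prices below the index. For nonconcave drift, we do not establish that a Markov equilibrium exists. Finally, it matters that each piece reveals the state exactly and that the arrival rate does not depend on past arrivals. These assumptions are what allow a newer piece to supersede all older ones.

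\appendix
\section{Proofs}

\subsection{Preliminaries}

We use three standard facts about the diffusion (see \citealp[Chapter 5]{KS}, and \citealp[Section 4.11]{IM}).
\begin{itemize}
\item For all $A<\infty$ and $n\ge1$, $\E_x\sup_{u\le A}|X_u|^n\le C(1+|x|^n)$, and $X_a$ is $L^2$-continuous in $a$ and its starting point.
\item Solutions driven by the same Brownian motion preserve the order of their starting points.
\item For $a>0$, $X_a$ has a strictly positive density on $I$.
\end{itemize}
If $K$ is a Lipschitz constant for $b$ and $y>x$, the second fact gives $\partial_a[m(a,y)-m(a,x)]\ge-K[m(a,y)-m(a,x)]$. Hence $m(a,\cdot)$ is strictly increasing. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

Let $e=(s,x)$ and $a=t-s$. If an event $S$ contains the event that no piece arrives in $(s,t]$, then
\begin{align}
|\E_e[X_t\mid S]|&\le e^{\mu a}\,\E_e|X_t|,\label{eq:b1}\\
|\E_e[X_t\mid S]-m(a,x)|&\le (e^{\mu a}-1)\,\E_e|X_t-m(a,x)|.\label{eq:b2}
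\end{align}
Both bounds use $\PP_e(S)\ge e^{-\mu a}$. For the second, $\E_e[(X_t-m)\one_S]=-\E_e[(X_t-m)\one_{S^c}]$. The event $S^c$ requires an arrival, which is independent of $X$ and has probability $1-e^{-\mu a}$.

Call a continuous function $U$ on a strip $[s,t]\times I$ a \emph{solution} if, from every starting point in the strip, $\sup_u|U(u,X_u)|$ is integrable and
\begin{equation}\label{eq:sol}
U(u,X_u)-\mu\int^u U^+(v,X_v)\,dv
\end{equation}
is a local martingale. Call it a \emph{supersolution} if \eqref{eq:sol} is instead a local supermartingale. Integrability lets us drop the word ``local.'' A positive multiple of a solution is a solution.

\subsection{Proof of Proposition \ref{prop:min}}

For $p\in\mathbb R$, consider the equation
\begin{equation}\label{eq:W}
W_p(a,x)=e^{-\mu a}\big(m(a,x)-p\big)+\int_0^a\mu e^{-\mu u}\,\E_x\big[\min\{W_p(a-u,X_u),0\}\big]\,du.
\end{equation}
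We work with continuous functions that grow at most linearly in $x$, locally uniformly in $a$.

\begin{lemma}\label{lem:W}
Exactly one such function satisfies \eqref{eq:W}. It is strictly increasing in $x$, and for $p<p'$,
\begin{equation}\label{eq:Wp}
e^{-\mu a}(p'-p)\le W_p(a,x)-W_{p'}(a,x)\le p'-p.
\end{equation}
For each $t$, the function $(u,z)\mapsto W_p(t-u,z)$ is a solution with terminal value $z-p$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the operator on the right of \eqref{eq:W}. It preserves our class of functions. With $\|f\|_a=\sup_x|f(a,x)|/(1+|x|)$, for $a\le A$ we have
\[
\|\mathcal Tf-\mathcal Tg\|_a\le C_A\int_0^a\|f-g\|_u\,du.
\]
So the iterates of $\mathcal T$ from $0$ converge to its unique fixed point. By induction, each iterate is nondecreasing in $x$, and the iterates for $p$ exceed those for $p'$ by an amount in $[0,p'-p]$. These properties pass to the limit. The first term of \eqref{eq:W} then gives strict monotonicity and the lower bound in \eqref{eq:Wp}.

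Put $U(u,z)=W_p(t-u,z)$. By \eqref{eq:W} and the Markov property,
\[
e^{-\mu u}U(u,X_u)+\int^u\mu e^{-\mu v}\min\{U(v,X_v),0\}\,dv
\]
is the conditional expectation of its value at $t$, and hence a continuous martingale. Integration by parts and $U-\min\{U,0\}=U^+$ show that \eqref{eq:sol} is a local martingale.
\end{proof}

By \eqref{eq:Wp}, $p\mapsto W_p(a,x)$ has a unique zero $\hat J(a,x)$. This zero is continuous in $(a,x)$, strictly increasing in $x$, and equal to $x$ at $a=0$.

Fix $e=(s,x)$ and $t$. Let $p=\hat J(t-s,x)$ and $U(u,z)=W_p(t-u,z)$, so that $U(e)=0$. Since arrivals are independent of $X$ and have rate $\mu$, the process
\[
U(u,X_u)-\sum_{s<\tau_i\le u}U^+(e_i)
\]
is a $\PP_e$-martingale. For any stopping rule $\varsigma$, optional stopping at $\min\{\varsigma,t\}$ gives
\[
\E_e\big[(X_t-p)\one_{\{\varsigma>t\}}\big]
=\E_e\bigg[U^-(\varsigma,X_\varsigma)\one_{\{\varsigma\le t\}}+\sum_{s<\tau_i\le t,\ \tau_i<\varsigma}U^+(e_i)\bigg]\ge0.
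\]
Equality holds for the rule that stops at the first piece with $U(e_i)\ge0$. As $\PP_e(\varsigma>t)>0$ for every rule, this rule attains \eqref{eq:index}, and $J_t(e)=\hat J(t-s,x)$. Consequently, for all $p$,
\begin{equation}\label{eq:sign}
W_p(t-s,x)\text{ has the same sign as }J_t(s,x)-p.
\end{equation}
By \eqref{eq:sign}, the minimizing rule has $\{\varsigma>t\}=N_t(e)$. \qed

\subsection{Proof of Proposition \ref{prop:sc}}

We show that $W_p$ is concave in the state (Lemma \ref{lem:concave}) and that differences of solutions cannot acquire the sign pattern $(+,-,+)$ (Lemma \ref{lem:sturm}). We then combine the two facts.

\begin{lemma}\label{lem:concave}
If $b$ is concave, then $W_p(a,\cdot)$ is concave.
\end{lemma}

\begin{proof}
It suffices to show that $x\mapsto\E_xf(X_a)$ is concave whenever $f$ is nondecreasing, concave, and of linear growth. Each iterate in the proof of Lemma \ref{lem:W} is then concave, and so is the limit.

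We adapt the coupling of \citet{Hobson}. Let $F(u,x)=\E_xf(X_{a-u})$, which is continuous and nondecreasing in $x$. Take independent copies $X^1,X^2,X^3$ of the diffusion, started at $x_1<x_2<x_3$. Let $\rho$ be the earlier of $a$ and the first time two of them meet. Each $M^i_u=F(u,X^i_u)$ is a continuous martingale. Put $h_1=X^2-X^1$, $h_2=X^3-X^2$, and
\[
\Delta=h_2(M^2-M^1)-h_1(M^3-M^2).
\]
The terms $X^2M^2$ cancel, so $\Delta$ is a sum of products of independent processes and has no covariation terms. Before $\rho$, let $\beta_i=(b(X^{i+1})-b(X^i))/h_i$. These slopes are bounded, and $\beta_1\ge\beta_2$. The drift of $\Delta$ is
\[
\beta_2h_2(M^2-M^1)-\beta_1h_1(M^3-M^2)
=\beta_2\Delta-(\beta_1-\beta_2)h_1(M^3-M^2)\le\beta_2\Delta.
\]
Since $\sup_u|\Delta_u|$ is integrable, $\Delta_u\exp(-\int_0^u\beta_2)$ is a supermartingale up to $\rho$. If two copies meet at $\rho$, then $\Delta_\rho=0$. Otherwise $\rho=a$, and $\Delta_\rho\ge0$ because $f$ is concave. Hence $\Delta_0\ge0$ for all $x_1<x_2<x_3$, which is concavity of $F(0,\cdot)$.
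\end{proof}

Say that a function on $I$ has a \emph{dip} if it is strictly positive at $z_1$ and $z_3$ and strictly negative at $z_2$, for some $z_1<z_2<z_3$. A concave function has no dip.

\begin{lemma}\label{lem:sturm}
Let $U$ be a solution on $[s,t]\times I$, and let $Z=V-U$.
\begin{enumerate}
\item[(a)] If $V$ is a supersolution and $Z(t,\cdot)\ge0$, then $Z(s,\cdot)\ge0$.
\item[(b)] If $V$ is a solution and $Z(t,\cdot)$ has no dip, then $Z(s,\cdot)$ has no dip.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V^+-U^+=\kappa Z$, where $\kappa$ is Borel with values in $[0,1]$. Integration by parts shows that
\[
Z(u,X_u)\exp\Big(-\mu\int_s^u\kappa(v,X_v)\,dv\Big)
\]
is a continuous supermartingale in case (a) and a continuous martingale in case (b). Part (a) follows.

For (b), suppose $Z(s,z)\ne0$. If the martingale started at $(s,z)$ hit zero by date $t$ almost surely, optional stopping would give $Z(s,z)=0$. So there is a continuous path $\gamma:[s,t]\to I$ from $z$ along which $Z(u,\gamma_u)$ keeps its strict sign. If $Z(s,\cdot)$ has a dip, choose such a path from each of its three points. The middle path cannot meet the others, because $Z$ has the opposite sign on it. The paths keep their order, so their endpoints form a dip of $Z(t,\cdot)$.
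\end{proof}

Now let $p=J_t(e')$ and $p'=J_{t'}(e')$. For $u\in[s,t]$ and $\varepsilon\ge0$, define the solutions
\[
U(u,z)=W_p(t-u,z),\qquad V_\varepsilon(u,z)=W_{p'+\varepsilon}(t'-u,z).
\]
At date $t$, $U$ is affine in $z$ and $V_\varepsilon$ is concave. Lemma \ref{lem:sturm}(b) on $[s',t]$ therefore implies that
\begin{equation}\label{eq:nodip}
(V_\varepsilon-kU)(s',\cdot)\text{ has no dip, for any }k>0\text{ and }\varepsilon\ge0.
\end{equation}
Both $U(s',\cdot)$ and $V_0(s',\cdot)$ are strictly increasing and vanish at $y$. Thus $R(z)=V_0(s',z)/U(s',z)$ is strictly positive for $z\ne y$.

We claim that $R(z_1)\ge R(z_3)$ whenever $z_1<y<z_3$. If not, pick $k\in(R(z_1),R(z_3))$. Because $U(s',z_1)<0<U(s',z_3)$, the function $(V_0-kU)(s',\cdot)$ is strictly positive at both $z_1$ and $z_3$. It is zero at $y$. By \eqref{eq:Wp}, $(V_\varepsilon-kU)(s',\cdot)$ then has a dip for small $\varepsilon>0$, contradicting \eqref{eq:nodip}.

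By the claim, $k=\sup_{z>y}R(z)$ lies in $(0,\infty)$, and $R(z)\ge k$ for $z<y$. Hence $V_0(s',\cdot)\le kU(s',\cdot)$ on both sides of $y$. Lemma \ref{lem:sturm}(a) on $[s,s']$ gives
\[
V_0(s,x)\le kU(s,x).
\]
If $J_t(e)\le p$, then $U(s,x)\le0$ by \eqref{eq:sign}. So $V_0(s,x)\le0$, which means $J_{t'}(e)\le p'$. \qed

\subsection{Proof of Theorem \ref{thm:eq} and Corollary \ref{cor:jumps}}

\paragraph{Feasibility.} Fix a piece $e^0$ and any locally finite sequence of newer pieces $e^1,e^2,\dots$. Let $L^*_t$ be the leader among those obtained by $t$. By Proposition \ref{prop:sc}, $L^*_t$ remains weakly ahead of every older piece after $t$. So the timestamp of $L^*_t$ is nondecreasing in $t$. Newer pieces that are strictly behind stay behind for a while, by continuity, so $L^*$ is also right-continuous. From any history with record $e^0$, the index strategy is therefore feasible and generates the record $L^*$.

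\paragraph{Beliefs.} After any public history at $t$ with record $e=(s,x)$, let the receiver believe that the state and the evidence after $s$ have law $\PP_e(\cdot\mid N_t(e))$, independently of the evidence before $s$. Her belief about that earlier evidence follows Bayes' rule where possible and is otherwise arbitrary. It affects neither prices nor play. By Proposition \ref{prop:min}, the price is $J_t(e)$.

To check Bayes' rule, first consider play under $\PP_{e^0}$. Let $A_i$ be the event that $e^i$ arrives by $t$ and that $J_t(e^i)\ge J_t(e^j)$ for all $j<i$. This event depends only on $e^0,\dots,e^i$, and
\begin{equation}\label{eq:factor}
\{L^*_t=e^i\}=A_i\cap N_t(e^i).
\end{equation}
On this event, no piece newer than $e^i$ has yet been the leader. The public history up to $t$ is thus a function of $e^0,\dots,e^i$ alone. Condition on those pieces and on the public history. By the strong Markov property at the arrival of $e^i$, the subsequent state and evidence have law $\PP_{e^i}(\cdot\mid N_t(e^i))$, as specified. In particular, for every $e=(s,x)$,
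\begin{equation}\label{eq:fair}
J_t(L^*_t)=\E_e[X_t\mid L^*_t],\qquad \E_e[J_t(L^*_t)]=m(t-s,x).
\end{equation}

Now start from any public history at $t_0$ with record $e^0$, on or off path. The specified belief is $\PP_{e^0}$ conditioned on $N_{t_0}(e^0)=\{L^*_{t_0}=e^0\}$. This is a public event in the play just considered, so the same calculation verifies Bayes' rule from $t_0$ onward.

\paragraph{Optimality.} Take any private history with record $e^0$. Under any continuation, the record at $t$ is $e^0$ or a newer piece obtained by $t$. The price is therefore at most $J_t(L^*_t)$, and the index strategy attains this bound at every date. This proves the theorem.

\paragraph{Price paths.} By \eqref{eq:price}, the price is a maximum of finitely many continuous functions, to which one function is added at each arrival. It can jump only upward, and only when the arriving piece becomes the leader. If the leader at $t$ arrived before $t$, then $\pi_t=\pi_{t-}$. This proves the corollary. \qed

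\subsection{Proof of Theorem \ref{thm:unique}}

Fix a Markov equilibrium. Let $e=(s,x)$ be $e_0$ or any piece with $0<s<T$, and consider a history at which $e$ is disclosed at date $s$. The future then has law $\PP_e$, whatever the receiver believes about older pieces. Those pieces are independent of the future, so we may regard them as part of the sender's randomization device. The continuation record $(L_t)_{t\ge s}$ is optimal against $\Pi$, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Pi_t(L_t)=\E_e[X_t\mid L_t].
\end{equation}
In particular, $\Pi_t(e)=\E_e[X_t\mid L_t=e]$. The event $\{L_t=e\}$ contains the event of no arrival, so $\Pi_t(e)$ obeys \eqref{eq:b1} and \eqref{eq:b2}. So far we have not used concavity.

Let $L^*$ be the record under the index strategy from $e$, and let $D_t=\Pi_t-J_t$. By \eqref{eq:fair} and \eqref{eq:bayes}, $\E_e\Pi_t(L_t)=\E_eJ_t(L^*_t)$. Since $J_t(L_t)\le J_t(L^*_t)$,
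\begin{equation}\label{eq:u1}
\E_e[D_t(L_t)]\ge0\qquad\text{for every }t.
\end{equation}
Since $L^*$ is a feasible deviation,
\begin{equation}\label{eq:u2}
\int_s^Tw(t)\,\E_e[D_t(L^*_t)]\,dt\le0.
\end{equation}

Suppose $T<\infty$, and let $\eta=\exp(-\mu T)$. Define
\[
d(e)=\int_s^Tw(t)|D_t(e)|\,dt,\qquad k_t(e)=\E_e\sum_{s<\tau_i\le t}|D_t(e_i)|,
\]
and
\[
H(e)=\int_s^Tw(t)k_t(e)\,dt=\mu\int_s^T\E_e[d(u,X_u)]\,du.
\]
Both $\PP_e(L_t=e)$ and $\PP_e(L^*_t=e)$ lie in $[\eta,1]$. In each expectation in \eqref{eq:u1} and \eqref{eq:u2}, records other than $e$ contribute at most $k_t(e)$ in absolute value. So \eqref{eq:u1} gives $\eta D_t^-(e)\le k_t(e)$, and \eqref{eq:u2} gives
\[
\eta\int_s^Tw(t)D^+_t(e)\,dt\le H(e)+\int_s^Tw(t)D_t^-(e)\,dt\le(1+\eta^{-1})H(e).
\]
Combining the two bounds,
\begin{equation}\label{eq:gron}
d(e)\le\frac{3\mu}{\eta^2}\int_s^T\E_e[d(u,X_u)]\,du.
\end{equation}
Applying \eqref{eq:b1} to both $\Pi$ and $J$ yields
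\[
d(e)\le\bar d(e):=\frac2\eta\int_s^Tw(t)\,\E_e|X_t|\,dt<\infty.
\]
By the Markov property, $\E_e[\bar d(u,X_u)]\le\bar d(e)$. Iterating \eqref{eq:gron} $n$ times therefore gives
\[
d(e)\le\frac{\big(3\mu\eta^{-2}(T-s)\big)^n}{n!}\,\bar d(e)\longrightarrow0.
\]
Thus $D_t(e)=0$ for almost every $t$. If instead $T=\infty$ and $D\ge0$, the same conclusion follows directly from \eqref{eq:u2}, because $\PP_e(L^*_t=e)>0$. In both cases, right-continuity gives $\Pi=J$.

It follows that $\E J_t(L_t)=\E J_t(L^*_t)$, so for each $t$ the record almost surely has the highest index. At a fixed date, ties have probability zero: the value of a newer piece has a conditional density, and its index is strictly increasing in that value. Hence $L_t=L^*_t$ almost surely at all rational dates, and at all dates by right-continuity. \qed

\subsection{Proof of Proposition \ref{prop:bm}}

Rescaling the state reduces the problem to $\sigma=1$. Uniqueness in Lemma \ref{lem:W} gives $W_p(a,x)=W_0(a,x-p)$. So $J_t(s,x)=x-c(t-s)$, where $c(a)$ is the zero of $W_0(a,\cdot)$.

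\paragraph{Shape.} The function $c$ is continuous and $c(0)=0$. For $a>0$, \eqref{eq:W} gives $W_0(a,0)<0$, so $c(a)>0$. By \eqref{eq:b2}, $c(a)=O(a^{3/2})$ near zero, so $c'(0)=0$. Apply Proposition \ref{prop:sc} to two pieces of ages $a'<a$ with equal indices. For every $h>0$, it gives
\[
c(a'+h)-c(a')\le c(a+h)-c(a).
\]
Hence $c$ is convex, and therefore strictly increasing.

\paragraph{Speed.} We compare $U(u,z)=W_0(t-u,z)$ on $[0,t]\times\mathbb R$ with functions
\[
\Phi(u,z)=e^{-\lambda(t-u)}F\big(z+C-v(t-u)\big),
\]
where $F$ grows at most exponentially. By It\^o's formula, $\Phi$ is a solution if $F$ is $C^1$, piecewise $C^2$, and satisfies
\begin{equation}\label{eq:wave}
\tfrac12F''+vF'+\lambda F-\mu F^+=0.
\end{equation}
By the It\^o--Tanaka formula, $\Phi$ is a supersolution if $F$ has these properties except at one concave kink.

For the upper bound, take $\lambda=\mu$, $v=v^*=\sqrt{2\mu}$, $C=0$, and
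\[
F(z)=\begin{cases}ze^{-vz},&z\le0,\\ (1-e^{-2vz})/(2v),&z\ge0.\end{cases}
\]
This function is $C^1$, solves \eqref{eq:wave}, and satisfies $F(z)\le z$. Lemma \ref{lem:sturm}(a) gives $W_0(t,v^*t)\ge\Phi(0,v^*t)=0$. Hence $c(t)\le v^*t$.

For the lower bound, fix $v\in(0,v^*)$ and $\lambda\in(v^2/2,\mu)$. Put
\[
\omega=\sqrt{2\lambda-v^2},\qquad \nu=\sqrt{v^2+2\mu-2\lambda}>v.
\]
Let $-\ell$ be the largest negative zero of $\sin(\omega z)$, and take
\[
F(z)=\begin{cases}0,&z\le-\ell,\\ e^{-vz}\sin(\omega z)/\omega,&-\ell\le z\le0,\\ e^{-vz}\sinh(\nu z)/\nu,&z\ge0.\end{cases}
\]
Each branch solves \eqref{eq:wave}. The function is $C^1$ at $0$, and its slope drops from zero to a negative value at $-\ell$. So $\Phi$ is a supersolution. Because $\nu>v$, $F(z)-z$ is bounded below, and we can choose $C$ with $F(z+C)\ge z$ for all $z$. Lemma \ref{lem:sturm}(a) gives $W_0(t,vt-C)\le0$, so $c(t)\ge vt-C$. As $v<v^*$ was arbitrary, $c(t)/t\to v^*$.

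\paragraph{Disclosure.} At age $h$, the new piece is weakly ahead of the old record if and only if $g\le c(a+h)-c(h)$. By convexity, the right side increases continuously from $c(a)$ at $h=0$ to the limit $v^*a$. Parts (i)--(iii) follow. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Theorem \ref{thm:eq} gives sufficiency. Suppose $b$ is not concave.

\paragraph{A reversal of expectations.} There is an interval $[z_1,z_2]\subset I$ on which $b$ is somewhere strictly below its chord $\ell$. For small $\varepsilon>0$, the function $b(z)-\ell(z)-\varepsilon(z-z_1)(z-z_2)$ has a negative minimum on this interval, attained at an interior point $\bar x$. Since $b$ is Lipschitz, there are constants $\beta$ and $C$ such that
\[
b(z)\ge b(\bar x)+\beta(z-\bar x)+\varepsilon(z-\bar x)^2-C(z-\bar x)^4\qquad\text{for all }z\in I.
\]
For small $a>0$, the intermediate value theorem gives a point $x_a$ with $m(a,x_a)=\bar x$, and $x_a\to\bar x$ as $a\to0$. Started from $x_a$, the variable $X_a$ has variance $\sigma^2(\bar x)a+o(a)$ and fourth central moment $O(a^2)$. So $\E_{x_a}b(X_a)>b(\bar x)$ for small $a$. Fix such an $a<T$, and set $x_0=x_a$.

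The function $u\mapsto m(u,\bar x)-m(a+u,x_0)$ vanishes at $0$, where its derivative is $b(\bar x)-\E_{x_0}b(X_a)<0$. It is therefore negative on some interval $(0,h]$ with $a+h<T$. Now raise $\bar x$ slightly. By continuity, there are $\delta>0$ and a compact rectangle $Q\subset(0,T-h)\times I$ with nonempty interior such that every $(s,y)\in Q$ satisfies
\begin{equation}\label{eq:rev}
y-m(s,x_0)\ge\delta,\qquad\int_0^hw(s+u)\big[m(u,y)-m(s+u,x_0)\big]\,du\le-\delta.
\end{equation}
None of these choices depends on $\mu$.

\paragraph{A profitable deviation.} As shown after \eqref{eq:bayes}, the prices in any Markov equilibrium obey \eqref{eq:b2}. For $e_0$ and the pieces in $Q$, over the dates in \eqref{eq:rev}, they therefore differ from the corresponding values of $m$ by $O(\mu)$. The bound is uniform over Markov equilibria. So there is $\bar\mu>0$ such that, for $\mu<\bar\mu$, every Markov equilibrium and every $e=(s,y)\in Q$ satisfy
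\begin{equation}\label{eq:rev2}
\Pi_s(e)>\Pi_s(e_0),\qquad\int_0^hw(s+u)e^{-\mu u}\big[\Pi_{s+u}(e)-\Pi_{s+u}(e_0)\big]\,du<0.
\end{equation}

The first piece lies in $Q$ with positive probability. By the first inequality in \eqref{eq:rev2}, a myopic sender discloses it on arrival. Suppose he instead stays silent until the earlier of $s+h$ and the next arrival, and from then on shows the record that his equilibrium strategy would have produced. Because the equilibrium is Markov, prices change only while he waits. He is still waiting at $s+u<s+h$ with probability $e^{-\mu u}$. By the second inequality in \eqref{eq:rev2}, the deviation is strictly profitable. \qed

\subsection{Proof of Proposition \ref{prop:welfare}}

If $Y$ is not square integrable, the left side is infinite, so assume that it is. Fix $y\in\mathbb R$. We claim that
\begin{equation}\label{eq:wel}
\E\big[(X_t-\pi_t)\one_{\{Y\le y\}}\big]\ge0.
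\end{equation}
Split the expectation using \eqref{eq:factor}, and on $A_i$ condition on $e_0,\dots,e_i$. If these pieces already earn more than $y$ under the schedule, the contribution is zero. Otherwise, let $\varsigma$ be the first later arrival at which one of two things happens: the new piece has date-$t$ index at least $J_t(e_i)$, or the pieces held earn more than $y$. More evidence cannot lower the best attainable price, so $N_t(e_i)\cap\{Y\le y\}=\{\varsigma>t\}$. The contribution is then $\E_{e_i}[(X_t-J_t(e_i))\one_{\{\varsigma>t\}}]$, which is nonnegative by \eqref{eq:index}. This proves \eqref{eq:wel}.

Since $\E[X_t-\pi_t]=0$ and $Y=\int(\one_{\{y\ge0\}}-\one_{\{Y\le y\}})\,dy$, integrating \eqref{eq:wel} gives $\E[(X_t-\pi_t)Y]\le0$. By \eqref{eq:fair}, $\E[(X_t-\pi_t)\pi_t]=0$. The cross term in the expansion of $\E[(X_t-\pi_t)+(\pi_t-Y)]^2$ is therefore nonnegative. \qed

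\subsection{Proof of Proposition \ref{prop:rw}}

Let $\xi$ be an increment, and let $\psi(z)=z-qz^+$. This function is strictly increasing, concave, and positively homogeneous. Define
\[
W_p(0,x)=x-p,\qquad W_p(a+1,x)=\E\big[\psi(W_p(a,x+\xi))\big].
\]
This is the dynamic program for minimizing $\E_x[(X_a-p)\one_{\{\varsigma>a\}}]$ over stopping rules. By induction, $W_p$ is concave, strictly increasing, and $1$-Lipschitz in $x$. It satisfies \eqref{eq:Wp} with $(1-q)^a$ in place of $e^{-\mu a}$. This gives Proposition \ref{prop:min}, \eqref{eq:sign}, and Lemma \ref{lem:concave} for any integrable increments.

Now call a continuous function $U$ of linear growth a solution if $U(u,z)=\E[\psi(U(u+1,z+\xi))]$. Positive multiples of solutions are solutions. Lemma \ref{lem:sturm}(a) holds for two solutions because $\psi$ is increasing.

For Lemma \ref{lem:sturm}(b), note that $\psi(V)-\psi(U)$ has the same sign as $V-U$. A function without a dip has at most two sign changes, and if it has two, their order is $(-,+,-)$. We apply the variation-diminishing theorem \citep[Chapter 5, Theorem 3.1]{Karlin}. For a bounded continuous function with at most two sign changes, convolution with a P\'olya frequency function of order three does not increase their number. If the number is unchanged, so is the order of the signs. Convolution thus creates no dip, and truncation extends this to functions of linear growth.

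The proof of Proposition \ref{prop:sc} uses only these properties. The proofs of Theorems \ref{thm:eq} and \ref{thm:unique} then apply with sums in place of integrals, $q$ in place of $\mu$, and $\eta=(1-q)^T$. The sum in \eqref{eq:gron} runs over $u>s$, so $d=0$ by backward induction.

For the counterexample, let $1-q=\beta$ and $\varepsilon=\beta^{7/4}$. Let $\xi=-1$ with probability $\varepsilon$, and $\xi=0$ otherwise. The index is $x-c(a)$, where by \eqref{eq:index}, $c(a)$ is the largest expected number of losses in $a$ periods conditional on not stopping. Every pool has probability at least $\beta^a$. In three periods, the expected number of losses beyond the first is at most $3\varepsilon^2$. Hence
\[
c(1)\le\varepsilon/\beta,\qquad c(3)\le1+3\varepsilon^2/\beta^3.
\]
The rule that stops at any piece showing no loss gives $c(2)\ge\varepsilon/(\varepsilon+\beta^2)$. As $\beta\to0$, the bounds on $c(1)$, $c(2)$, and $c(3)$ tend to $0$, $1$, and $1$. So $c(1)+c(3)<2c(2)$ for small $\beta$.

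Centering $\xi$ changes $c$ by a linear term. Adding small independent normal noise changes $c(1)$, $c(2)$, and $c(3)$ only slightly, by the Lipschitz bounds above. The strict inequality therefore holds for a smooth, positive density with mean zero. If pieces of ages $1$ and $2$ have equal indices, the older one is then strictly ahead a period later. \qed

\end{document}
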